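\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}
\title{Short Proofs of the Low-Rate Coding Theorems\\
for Wasserstein Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Qiu and Wagner bounded the exponents at which rate and Wasserstein
distortion can vanish together as the pooling width $\sigma$ grows.
We give short, elementary proofs of their two achievability theorems
and their order-$\sigma^{-1/2}$ converse. The setting is theirs: a
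nonconstant i.i.d.\ source on a finite alphabet, identity features,
and two-sided geometric pooling. In that setting the same tools also
close the gap between the bounds. For $\alpha<0$, rate $\sigma^\alpha$
permits distortion $\sigma^\beta$ if
$\beta>\min\{-1/2,\,-2-3\alpha/2\}$, and does not if the inequality
is reversed.
\end{abstract}

\section{Introduction}

Rate-distortion theory traditionally scores a reconstruction one
sample at a time~\cite{berger}. A more recent line of work also asks
for \emph{realism}, meaning that the reconstruction should resemble
the source in distribution~\cite{blau,overview}.
\emph{Wasserstein distortion}~\cite{qwbt}, which draws on a model of
peripheral vision~\cite{freeman}, places both requirements on one
scale. It compares local empirical distributions, pooled over regions
of width $\sigma$. Small widths enforce fidelity and large widths
enforce realism. The measure has since been used to optimize image
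codecs~\cite{balle}.

Its coding theory was initiated by Qiu and Wagner~\cite{qw}. They
consider an i.i.d.\ source on a finite alphabet, with identity
features and two-sided geometric pooling, and ask when rate
$\sigma^\alpha$ and distortion $\sigma^\beta$ are compatible as
$\sigma\to\infty$. Their main result has three
parts~\cite[Thms.~IV.1--IV.3]{qw}:
\begin{enumerate}
\item[(i)] every $\beta>-1/2$ is achievable at zero rate;
\item[(ii)] $(\alpha,\beta)$ is achievable if $-1<\alpha<0$ and
$\alpha+\beta>-3/2$;
\item[(iii)] if $\alpha<-2$ and the source is nonconstant, the
distortion is at least $c\,\sigma^{-1/2}$ for some $c>0$ and all
large $\sigma$.
\end{enumerate}
Part (iii) is worded in~\cite{qw} as the exclusion of $\beta=-1/2$.
The form above is the one that the proof there sets out to establish,
and the constant $c$ cannot be dropped; see the remark after
Theorem~\ref{thm:conv}.

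Most of the effort in~\cite{qw} goes into (ii) and (iii). The proof of
(ii) permutes the source at random within windows. It then expands the
pooling weights in each window, controls the correlations created by
the permutation, and sums over the windows. The proof of (iii) uses
windows longer than $\sigma$. It discards those that carry too much
information, trims the rest, compares the joint law on a window with a
product law, and applies Lyapunov's central limit theorem. We know of
no other proofs.

This note replaces both arguments, in the same setting. For (ii), we
make the coding error a second difference. The geometric PMF is, up to
scale and a point mass, its own second difference, so the distortion
bound takes one line. For (iii), we observe that pooling commutes with
conditional expectation. Pinsker's inequality can then be applied to
single symbols, and no windows or limit theorems are needed. The
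shorter proofs give more: (ii) improves to $\beta>-2-3\alpha/2$, and
(iii) holds for all $\alpha<-1$. A few further lines show that these
exponents are optimal.

The reduction to total variation, the variance bound behind (i), the
transmission of symbol counts, and the pairing of Pinsker's inequality
with a mutual information budget all come from~\cite{qw}. Writing a
quantization error as a higher-order difference and moving that
difference onto a smoothing kernel is the standard analysis of
sigma-delta modulation~\cite{dd,chou}. Words with prescribed low-order
moments underlie spectral-null codes~\cite{immink,roth}. The
symbolwise use of Pinsker's inequality is in the spirit of
Marton~\cite{marton}, and the fourth-moment bound of
Lemma~\ref{lem:sum} is a classical device going back to
Littlewood~\cite{littlewood}. No result of~\cite{qw} is assumed, and
its continuity theorems are not revisited here.

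Section~\ref{sec:setup} defines the distortion.
Section~\ref{sec:pool} states two elementary lemmas.
Section~\ref{sec:lowrate} gives the two codes and the converse.

\section{Wasserstein Distortion}
\label{sec:setup}

The source $\{X_n\}_{n\in\mathbb Z}$ is i.i.d.\ with PMF $p$ on
$\mathcal X=\{1,\dots,A\}$, and the reconstruction $\{\hat X_n\}$ uses
the same alphabet. We assume throughout that the source is
nonconstant, that is,
\[
 v=\sum_{i=1}^A p_i(1-p_i)>0 .
\]
PMFs on $\mathcal X$ are vectors in $\mathbb R^A$, $\delta_i$ is the
point mass at $i$, and $\norm{\cdot}$ is the $\ell^1$ norm.

The \emph{pooling PMF} of width $\sigma$ is
\[
 q_\sigma(m)=\tanh\!\Big(\frac1{2\sigma}\Big)\,e^{-|m|/\sigma},
 \qquad m\in\mathbb Z ,
\]
and the pooled distributions at time $n$ are
\[
 Y_n=\sum_m q_\sigma(n-m)\delta_{X_m},\quad
 \hat Y_n=\sum_m q_\sigma(n-m)\delta_{\hat X_m}.
\]
Let $d$ be a cost on $\mathcal X\times\mathcal X$ that vanishes on the
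diagonal. Its other values are positive, with minimum $d_{\min}$ and
maximum $d_{\max}$. Write $W_2^2(\mu,\nu)$ for the least value of
$\sum_{i,j}\pi(i,j)d(i,j)^2$ over couplings $\pi$ of $\mu$ and $\nu$.
On the block $B=\{-N,\dots,N\}$, of length $L=2N+1$, the Wasserstein
distortion is
\[
 D=\frac1L\sum_{n\in B}W_2^2(Y_n,\hat Y_n).
\]

\section{Two Properties of Pooling}
\label{sec:pool}

For a sequence $u$, let $(\nabla^2u)_n=u_{n+1}-2u_n+u_{n-1}$, and let
$*$ denote convolution over $\mathbb Z$.

\begin{lem}\label{lem:kernel}
Let $\sigma\ge1$ and $\kappa_\sigma=2\cosh(1/\sigma)-2$. Every bounded
sequence $u$ satisfies
\begin{equation}\label{eq:green}
 q_\sigma*\nabla^2u=\nabla^2(q_\sigma*u)
 =\kappa_\sigma\,(q_\sigma*u-u).
\end{equation}
Moreover, $\sigma^{-2}\le\kappa_\sigma\le2\sigma^{-2}$ and
\begin{equation}\label{eq:size}
 \frac1{6\sigma}\le\sum_m q_\sigma(m)^2\le q_\sigma(0)
 \le\frac1{2\sigma}.
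\end{equation}
\end{lem}

\begin{lem}\label{lem:sum}
Let $w_m\ge0$ be summable weights, let $s^2=\sum_m w_m^2$, and let
$S=\sum_m w_m(\delta_{X_m}-p)$. Then
\[
 vs/\sqrt3\le\E\norm{S}\le\sqrt A\,s .
\]
\end{lem}

Both lemmas are proved in the Appendix. Together they give, for
$\sigma\ge1$ and every $n$,
\begin{equation}\label{eq:fluct}
 \frac{v}{5\sqrt\sigma}\le\E\norm{Y_n-p}\le\sqrt{\frac A\sigma}.
\end{equation}

\section{Low-Rate Analysis}
\label{sec:lowrate}

The operational definitions are those of~\cite{qw}.

\begin{defn}
A code of rate $R$ and length $L$ consists of an encoder
$\mathcal X^L\to\{0,1\}^{\lceil LR\rceil}$ and a decoder
$\{0,1\}^{\lceil LR\rceil}\to\mathcal X^L$. It is applied separately
to each block $B+tL$, $t\in\mathbb Z$. The pair $(R,\Delta)$ is
\emph{achievable} if there are rate-$R$ codes with $L\to\infty$ and
$\lim\E D\le\Delta$. The closure of the set of achievable pairs is
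$RD_\sigma$.
\end{defn}

\begin{defn}
The pair $(\alpha,\beta)$ is \emph{asymptotically achievable} if
$(\sigma^\alpha,\sigma^\beta)\in RD_\sigma$ for all large $\sigma$,
where $\alpha=-\infty$ stands for zero rate. The closure of the set of
such pairs is the \emph{convergence rate region}.
\end{defn}

Increasing either coordinate of a point of $RD_\sigma$ keeps it in
$RD_\sigma$. Our codes are deterministic, and our converse also covers
the randomized decoders used in~\cite{qw}.

Every random sequence $u$ below is bounded, takes values in
$\mathbb R^A$, and has a law that is invariant under a shift by $L$.
Put
\[
 \av{u}=\frac1L\sum_{n\in B}\E\norm{u_n}.
\]
Shifting $u$ does not change $\av u$, so by the triangle inequality
\begin{equation}\label{eq:contract}
 \av{q_\sigma*u}\le\av u .
\end{equation}
The \emph{error sequence} of a code is
$e_n=\delta_{X_n}-\delta_{\hat X_n}$, so that
$Y-\hat Y=q_\sigma*e$. The sandwich argument of
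Section~\ref{sec:sandwich} gives
\begin{equation}\label{eq:sandwich}
 \tfrac12d_{\min}^2\av{q_\sigma*e}\le\E D
 \le\tfrac12d_{\max}^2\av{q_\sigma*e}.
\end{equation}
It therefore suffices to estimate $\av{q_\sigma*e}$.

\subsection{Achievability -- Two Codes}

\subsubsection{A Single Codeword}
The first code sends nothing and outputs the same word in every block.

\begin{thm}\label{thm:zero}
For $\sigma\ge1$, $(0,\,d_{\max}^2\sqrt{A/\sigma})\in RD_\sigma$.
Hence $(-\infty,\beta)$ is asymptotically achievable for all
$\beta>-1/2$.
\end{thm}

\begin{proof}
Draw the word at random with i.i.d.\ letters of law $p$. Then
$\hat Y_n=\sum_{m\in B}w_m\delta_{\hat X_m}$, where the weights
$w_m=\sum_tq_\sigma(n-m+tL)$ sum to one. Each residue class modulo $L$
meets $B$ once, so for large $N$,
\[
 \sum_{m\in B}w_m^2\le\max_m w_m
 \le q_\sigma(0)+\sum_{|j|>N}q_\sigma(j)\le\frac1\sigma .
\]
Lemma~\ref{lem:sum} gives $\E\norm{\hat Y_n-p}\le\sqrt{A/\sigma}$.
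With~\eqref{eq:fluct}, this yields
$\av{q_\sigma*e}\le2\sqrt{A/\sigma}$ on average over the word. Fix a
word that does at least as well, and apply~\eqref{eq:sandwich}.
\end{proof}

\subsubsection{Matching Two Moments}
Take $k$ odd and $L$ an odd multiple of $k$, and cut each block into
windows of length $k$. For the word $x=(x_1,\dots,x_k)$ in a window,
the encoder sends
\begin{equation}\label{eq:moments}
 \sum_{j=1}^k\delta_{x_j}\quad\text{and}\quad
 \sum_{j=1}^kj\,\delta_{x_j}.
\end{equation}
Among all words having these two sums, the decoder outputs one that
minimizes
\[
 C(x)=\sum_{m=1}^k
 \Big\lVert\sum_{j=1}^{m-1}(m-j)(\delta_{x_j}-p)\Big\rVert .
\]

\begin{thm}\label{thm:ach}
For $\sigma\ge1$ and odd $k\ge1$,
\[
 \Big(\frac{3A\log_2(k+1)}{k},\;
 \frac{4d_{\max}^2\sqrt A\,k^{3/2}}{\sigma^2}\Big)\in RD_\sigma .
\]
Hence $(\alpha,\beta)$ is asymptotically achievable if $\alpha<0$ and
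$\beta>-2-3\alpha/2$.
\end{thm}

\begin{proof}
The sums~\eqref{eq:moments} take at most
$(k+1)^A(k^2+1)^A\le(k+1)^{3A}$ values, which gives the rate.

Consider one window, labeled $1,\dots,k$, with source word $X$ and
output word $\hat X$. The sequence
\[
 m\longmapsto\sum_{j=1}^k\max(m-j,0)\,e_j
\]
has second difference $e_m$ inside the window and $0$ outside it. The
sequence itself vanishes to the left of the window. It also vanishes
to the right, because $\sum_je_j=\sum_jje_j=0$. Adding these sequences
over all windows gives a bounded sequence $F$ with $\nabla^2F=e$.

The source word is one of the decoder's candidates, so
\[
 \sum_{m=1}^k\norm{F_m}\le C(X)+C(\hat X)\le2\,C(X).
\]
By Lemma~\ref{lem:sum}, each of the $k$ terms of $C(X)$ has mean at
most $\sqrt A\,k^{3/2}$. Thus $\av F\le2\sqrt A\,k^{3/2}$, and
\eqref{eq:green} and~\eqref{eq:contract} give
\[
 \av{q_\sigma*e}=\kappa_\sigma\av{q_\sigma*F-F}
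 \le2\kappa_\sigma\av F\le\frac{8\sqrt A\,k^{3/2}}{\sigma^2}.
\]
Now apply~\eqref{eq:sandwich}. For the last claim, pick
$\gamma>-\alpha$ with $3\gamma/2-2<\beta$, and let $k$ be the least
odd integer exceeding $\sigma^\gamma$.
\end{proof}

Since $-2-3\alpha/2<-3/2-\alpha$ when $\alpha>-1$, this contains (ii).

\subsection{Converse -- Two Lower Bounds}

Information is measured in nats here. We use Pinsker's inequality,
$\norm{\mu-\nu}^2\le2D_{\mathrm{KL}}(\mu\Vert\nu)$, and the bound
$\sum_{m\in B}I(X_m;M)\le I(X_B;M)$, which holds for independent $X_m$
and any $M$~\cite{cover}.

\begin{thm}\label{thm:conv}
If $\sigma\ge1$ and $(R,\Delta)\in RD_\sigma$, then
\[
 \Delta\ge\frac{d_{\min}^2}{2}
 \Big(\frac v{10\sqrt\sigma}-\sqrt{R/2}\Big).
\]
Hence, at rate $\sigma^\alpha$ with $\alpha<-1$, the distortion is at
least $(1-o(1))\,vd_{\min}^2/(20\sqrt\sigma)$, and no $\beta<-1/2$ is
asymptotically achievable.
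\end{thm}

\begin{proof}
Fix a code of rate $R$, and let $M$ be the collection of messages from
all blocks. If the decoder is randomized, include in $M$ its seeds,
which are i.i.d.\ across blocks and independent of the source. Put
$P_m=\E[\delta_{X_m}\mid M]-p$. Since $\hat Y_n$ is a function of $M$,
\[
 \E[Y_n-\hat Y_n\mid M]=p+(q_\sigma*P)_n-\hat Y_n .
\]
Rearranging,
\[
 Y_n-p=(Y_n-\hat Y_n)-\E[Y_n-\hat Y_n\mid M]+(q_\sigma*P)_n .
\]
Take expected norms and average over $B$. By~\eqref{eq:fluct},
Jensen's inequality, and~\eqref{eq:contract},
\[
 \frac v{5\sqrt\sigma}\le2\av{q_\sigma*e}+\av P .
\]
The message of block $B$ has $\lceil LR\rceil$ bits, and the rest of
$M$ is independent of $X_B$ and that message. So $I(X_B;M)\le LR+1$,
and the Cauchy--Schwarz and Pinsker inequalities give
\[
 \av P^2\le\frac1L\sum_{m\in B}\E\norm{P_m}^2
 \le\frac2L\sum_{m\in B}I(X_m;M)\le2\Big(R+\frac1L\Big).
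\]
Therefore
\begin{equation}\label{eq:conv}
 \av{q_\sigma*e}\ge\frac v{10\sqrt\sigma}-\sqrt{(R+1/L)/2}.
\end{equation}
Apply~\eqref{eq:sandwich} and let $L\to\infty$. The resulting bound is
continuous in $R$, so it holds on the closure $RD_\sigma$.
\end{proof}

\begin{rem}
Read literally, \cite[Thm.~IV.3]{qw} says that $(\alpha,-1/2)$ is not
asymptotically achievable when $\alpha<-2$. Whether this is true
depends on the scale of $d$. It holds when $vd_{\min}^2>20$, by
Theorem~\ref{thm:conv}. It fails when $d_{\max}^2\sqrt A\le1$, by
Theorem~\ref{thm:zero}. The statement that is valid for every $d$ is
the order bound (iii).
\end{rem}

Parts (i)--(iii) are now proved. To show that Theorem~\ref{thm:ach} is
tight, we apply~\eqref{eq:conv} to the same code at a smaller width.

\begin{thm}\label{thm:slope}
If $1\le\tau\le\sigma$ and $(R,\Delta)\in RD_\sigma$, then
\[
 \Delta\ge\frac{d_{\min}^2}{8}\,\frac{\tau^2}{\sigma^2}
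 \Big(\frac v{10\sqrt\tau}-\sqrt{R/2}\Big).
\]
Hence $(\alpha,\beta)$ is not asymptotically achievable if
$-1\le\alpha<0$ and $\beta<-2-3\alpha/2$.
\end{thm}

\begin{proof}
Let $u=q_\sigma*e$ and $\rho=\kappa_\tau/\kappa_\sigma$, so that
$1\le\rho\le2\sigma^2/\tau^2$. By~\eqref{eq:green},
$e=u-\nabla^2u/\kappa_\sigma$. Convolving with $q_\tau$ and
using~\eqref{eq:green} at width $\tau$ gives the resolvent identity
\[
 q_\tau*e=\rho\,u-(\rho-1)\,q_\tau*u .
\]
By~\eqref{eq:contract},
$\av{q_\tau*e}\le2\rho\av u\le4(\sigma/\tau)^2\av u$. Bound the left
side from below by~\eqref{eq:conv} at width $\tau$, and finish as in
Theorem~\ref{thm:conv}.

For the last claim, pick $0<\gamma<-\alpha$ with $3\gamma/2-2>\beta$,
and set $\tau=\sigma^\gamma$ and $R=\sigma^\alpha$. Then
$\sqrt R=o(\tau^{-1/2})$, so $\Delta$ is at least of order
$\sigma^{3\gamma/2-2}$.
\end{proof}

Combining Theorems~\ref{thm:zero}--\ref{thm:slope} gives the
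following.

\begin{cor}
In the setting of Section~\ref{sec:setup}, a pair $(\alpha,\beta)$
with $\alpha<0$ belongs to the convergence rate region if and only if
\[
 \beta\ge\min\Big\{-\frac12,\;-2-\frac{3\alpha}2\Big\}.
\]
\end{cor}

\subsection{Sandwich Argument}
\label{sec:sandwich}

It remains to verify~\eqref{eq:sandwich}. A coupling of $\mu$ and
$\nu$ has $\pi(i,i)\le\min(\mu_i,\nu_i)$, so its off-diagonal mass is
at least $1-\sum_i\min(\mu_i,\nu_i)=\frac12\norm{\mu-\nu}$. Equality
is attained by placing $\min(\mu_i,\nu_i)$ on the diagonal and
coupling the remaining masses, whose supports are disjoint, in any
way. Each unit of off-diagonal mass costs between $d_{\min}^2$ and
$d_{\max}^2$, so
\[
 \tfrac12d_{\min}^2\norm{\mu-\nu}\le W_2^2(\mu,\nu)
 \le\tfrac12d_{\max}^2\norm{\mu-\nu}.
\]
Set $\mu=Y_n$ and $\nu=\hat Y_n$, take expectations, and average over
$B$.

\appendices
\section{Proofs for Section~\ref{sec:pool}}

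\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Let $r=e^{-1/\sigma}$, so that $\kappa_\sigma=r+r^{-1}-2$. The
identity
\[
 (\nabla^2q_\sigma)(m)
 =\kappa_\sigma\big(q_\sigma(m)-\mathbf 1\{m=0\}\big)
\]
is immediate for $m\ne0$. It then holds at $m=0$ as well, because both
sides sum to zero. Convolving with $u$ gives~\eqref{eq:green}. The
bounds on $\kappa_\sigma$ follow from $x^2\le2\cosh x-2\le2x^2$ on
$[0,1]$. Finally, $q_\sigma(0)=(1-r)/(1+r)$, so
\[
 \sum_mq_\sigma(m)^2=q_\sigma(0)\,\frac{1+r^2}{(1+r)^2}
 \in\big[\tfrac12q_\sigma(0),\,q_\sigma(0)\big],
\]
and~\eqref{eq:size} follows from $2x/3\le\tanh x\le x$ on $[0,1/2]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
The $i$th coordinate is $S_i=\sum_mw_m\xi_m$, where the $\xi_m$ are
independent, centered, bounded by $1$, and of variance
$v_i=p_i(1-p_i)$. Hence $\E S_i^2=v_is^2$ and
\[
 \E S_i^4\le v_i\sum_mw_m^4+3v_i^2\sum_{m\ne m'}w_m^2w_{m'}^2
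 \le3v_is^4 .
\]
H\"older's inequality gives $(\E S_i^2)^3\le(\E|S_i|)^2\,\E S_i^4$,
and Jensen's gives $(\E|S_i|)^2\le\E S_i^2$. Thus
\[
 v_is/\sqrt3\le\E|S_i|\le\sqrt{p_i}\,s .
\]
Sum over $i$, using $\sum_i\sqrt{p_i}\le\sqrt A$.
\end{proof}

\end{document}
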